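# Solving the basic-cycle joint replenishment problem exactly with lattice methods

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the joint replenishment problem with constant demands, a continuous basic cycle time, and a major ordering cost that is charged in every basic cycle. The available solution procedures either enumerate the ordering frequencies or need time polynomial in the reciprocal of the required precision. Neither approach has been shown to give an exact optimum in polynomial time, even for a fixed number of items. For $n$ items and positive rational data of length $L$, we find an exact optimum in time $2^{n+o(n)}L^{O(1)}$ with high probability, and in time $4^{n+o(n)}L^{O(1)}$ deterministically. We also reduce the Euclidean closest vector problem of rank $n-2$ to the problem with $n$ items. A smaller base than 2 or 4 would therefore improve the best bounds known to us for that lattice problem, and time $2^{o(n)}L^{O(1)}$ is impossible under the Exponential Time Hypothesis.

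*Keywords:* Inventory; Joint replenishment; Exact algorithms; Lattices; Closest vector problem

## 1. Introduction

When several items are bought from one supplier, ordering them together spreads the fixed cost of a delivery over more items. In the classical model this major cost is paid once every $T$ time units, and item $i$ is ordered once every $k_iT$ time units. One has to choose the real number $T$ and the integers $k_1,\dots,k_n$ so that the average ordering and holding costs are minimal. We call this problem $(P)$.

Goyal [5] solved $(P)$ by enumerating the intervals of $T$ on which the best frequencies are constant. The bounds for this search were corrected by Van Eijs [18] and tightened by Viswanathan [19] and by Porras and Dekker [13]. The number of intervals is governed by the size of the frequencies, which can be exponential in the input length $L$ even for two items.

Wildeman, Frenk and Dekker [20] replaced enumeration by Lipschitz optimisation. Their procedure finds a solution within any prescribed deviation from the optimum, and its observed running time is linear in $n$. Schulz and Telha [15] modified it into a fully polynomial-time approximation scheme. The time bound of such a scheme is a power of the reciprocal of the deviation. Since two solutions can differ in cost by an amount exponentially small in $L$, this gives no polynomial bound for exact optimisation. Closely related models are known to be hard. If $T$ has to be an integer, two items are already as hard as factoring [16]. If empty replenishments are free of charge, the problem is strongly NP-hard [17].

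One could also turn to general methods for integer programming, because the level sets of $(P)$ are convex in the frequencies (see Section 2). The dependence of those methods on $n$ was lowered to $(\log n)^{O(n)}$ by Reis and Rothvoss [14], and very recently a bound of $2^{O(n)}$ was announced [21]. The natural benchmark, however, is the minimisation of a convex *quadratic* function over $\mathbb Z^n$, which is the Euclidean closest vector problem (CVP). To our knowledge, the best bounds for exact CVP with an arbitrary target are $2^{n+o(n)}$ with randomisation (Aggarwal, Dadush and Stephens-Davidowitz [1]) and $4^{n+o(n)}$ without (Micciancio and Voulgaris [11]). Faster algorithms exist for related problems [6].

In this paper we attain both benchmarks for $(P)$, whose objective is not quadratic. For positive rational data, Theorem 1 replaces the arbitrarily small deviation of [20] by deviation zero, in randomised time $2^{n+o(n)}L^{O(1)}$ or deterministic time $4^{n+o(n)}L^{O(1)}$. In particular, $(P)$ is solvable in polynomial time when $n=O(\log L)$. Theorem 2 shows that any improvement of either base would carry over to CVP.

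Several ideas are taken from the lattice literature. From [1] we take the clustering of near-optimal points according to their parity, and the balancing of the number of clusters against the rank of a sublattice. Reducing the optimality gap step by step within each parity class is used for non-Euclidean versions of CVP in [2,7,22]. There the $2^n$ classes are treated separately, each at exponential cost, whereas we merge classes so that the *total* work is $2^{n+o(n)}$. A difficulty specific to $(P)$ is that its objective can be almost flat in the direction that multiplies all frequencies by a common factor. We deal with this by a scaling argument and a penalty term.

The outline is as follows. Section 2 states the problem, and Section 3 turns it into a minimisation problem over a lattice. In Section 4 we develop the solution procedure. Section 5 contains the lower bound and Section 6 the conclusions.

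## 2. Problem formulation

As in [20], demand rates are constant, shortages are excluded, deliveries are instantaneous and the horizon is infinite. We use the following notation:

- $S$: major ordering cost,
- $s_i$: minor ordering cost of item $i$,
- $H_i$: half the product of the holding cost and the demand rate of item $i$,
- $T$: basic cycle time,
- $k_i\in\mathbb N=\{1,2,\dots\}$: frequency of item $i$.

The data $S,s_i,H_i$ are positive rationals of total binary length $L$. After multiplication by a common denominator we may assume that they are integers. With $\Phi_i(t)=s_i/t+H_it$, the problem is

$$(P)\qquad \inf\Big\{\frac ST+\sum_{i=1}^n\Phi_i(k_iT):\ k_i\in\mathbb N,\ T>0\Big\}.$$

Its optimal value is denoted by $v(P)$. For a fixed vector $k$, the best $T$ and the resulting cost $C(k)$ are given by

$$T^2=\frac{S+\sum_is_i/k_i}{\sum_iH_ik_i},\qquad C(k)^2=4\Big(S+\sum_i\frac{s_i}{k_i}\Big)\sum_iH_ik_i.\tag{1}$$

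Solving $(P)$ therefore means finding a vector $k$ that minimises $C(k)$. The level sets of $C$ in the positive orthant are convex, since $(S+\sum_is_i/k_i)^{-1}$ is concave.

The function $\Phi_i$ is strictly convex, with minimiser $x_i^*=\sqrt{s_i/H_i}$. For fixed $T$, an optimal frequency $k_i(T)$ is the least $k\in\mathbb N$ with $k(k+1)\ge(x_i^*/T)^2$ (see [20, Lemma 1]). It is nonincreasing in $T$ and equals $\lfloor x_i^*/T\rfloor$ or $\lceil x_i^*/T\rceil$. We write

$$g_i(T)=\Phi_i(k_i(T)T),\qquad F(T)=\frac ST+\sum_{i=1}^ng_i(T).$$

## 3. Analysis of problem $(P)$

We first determine the precision at which a solution becomes exactly optimal. Put

$$\Omega=1+S+\sum_i(s_i+H_i),\qquad \delta=\Omega^{-4n-2},\qquad \theta=\delta/\Omega^2.$$

**Lemma 1.** *Problem $(P)$ has an optimal solution. If $F(T)\le v(P)+2\delta$, then $k(T)$ is an optimal frequency vector. On the grid $\{1/(\theta l):l\in\mathbb N\}$ the function $F$ has a minimiser $T^*\ge1/\Omega$, and $F(T^*)\le v(P)+\delta$.*

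**Proof.** Taking $T=1$ and all $k_i=1$ shows that $v(P)\le\Omega-1$. A solution of cost at most $\Omega$ has $1/\Omega\le T\le\Omega$ and $k_i\le\Omega^2$, so both minima are attained.

If $C(k)\le\Omega$, then by (1) the rational number $C(k)^2/4$ has denominator at most $\Omega^{2n}$. Two different such values of $C$ therefore differ by at least $4\Omega^{-4n}/(2\Omega)>2\delta$. This proves the second statement.

Finally, in an optimal solution round $1/T$ up to a multiple of $\theta$. The cost grows by a factor of at most $1+\theta\Omega$, and hence by at most $\delta$. □

On this grid the vectors $(1/T,k)$ are points of a lattice, which leads to the following formulation. For $z=(q,y)\in(0,\infty)\times\mathbb R^{d-1}$ we call $q$ the *height* and $u=y/q$ the *slope* of $z$. Primes and other marks on $z$ carry over to $q$ and $u$.

**Definition 1.** Let $0<\zeta\le1/10$. A *subproblem* of dimension $d$ and distortion $\zeta$ consists of a lattice $\Lambda=l_0^{-1}\mathbb Z\times T_0\mathbb Z^{d-1}$, with $l_0\in\mathbb N$ and rational $T_0>0$, and a function

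$$f(z)=aq+\frac bq+\Psi(u),\qquad a>0,\quad b\ge0.$$

Here $\Psi\ge0$ is differentiable on $\mathbb R^{d-1}$. For a given norm $\|u\|^2=\sum_i(\omega_iu_i)^2$ with rational $\omega_i>0$, it satisfies

$$(1-\zeta)\|u'-u\|^2\le\Psi(u')-\Psi(u)-\nabla\Psi(u)\cdot(u'-u)\le\|u'-u\|^2\tag{2}$$

for all $u,u'$. The subproblem is *valid* if some $z^*\in\Lambda$ of height $q^*\in[1,2]$ minimises $f$ over all points of $\Lambda$ of height at least $1/8$. We then write $f^*=f(z^*)$.

To obtain such subproblems we enumerate the small frequencies, as in Goyal's method. The items with large frequencies have almost quadratic cost functions on the range that matters.

**Lemma 2.** *Let $K\ge100/\zeta$ be an integer. In time $K(L+\log K)^{O(1)}$ one can construct $KL^{O(1)}$ subproblems of distortion $\zeta$ and dimension at most $n+1$, with the following properties.*

*(a) Each has encoding length $(L+\log K)^{O(1)}$, and $f$ and $\nabla f$ can be evaluated exactly at rational points in polynomial time.*

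*(b) In each of them, $F(T_0/q)\le f(z)$ for all $z\in\Lambda$ with $q\ge1/8$.*

*(c) One of them is valid with $f^*=F(T^*)$. Its dimension is at most $1+|\{i:k_i(T^*)\ge K\}|$.*

**Proof.** Let $l_0$ run through the numbers $1,2,4,\dots$ up to $\Omega/\theta$, and put $T_0=1/(\theta l_0)$. Call item $i$ *free* if $x_i^*\ge KT_0$, and *fixed* otherwise.

For $T\in[T_0/2,T_0]$ a fixed item has $k_i(T)\le2K$. By monotonicity, the vector of fixed frequencies takes at most $2Kn+1$ values on this interval. They are found by sorting the squared breakpoints $s_i/(H_ik(k+1))$. For each of these vectors we form one subproblem, with

$$a=\frac1{T_0}\Big(S+\sum_{i\text{ fixed}}\frac{s_i}{k_i}\Big),\qquad b=T_0\sum_{i\text{ fixed}}H_ik_i,\qquad \Psi(u)=\sum_{i\text{ free}}\psi_i(u_i).$$

To define $\psi_i$, choose rationals $t_i^-\le(1-8/K)x_i^*$ and $t_i^+\ge(1+8/K)x_i^*$ with $t_i^+/t_i^-\le1+20/K$. Let $\psi_i=\Phi_i$ on $[t_i^-,t_i^+]$, and continue it beyond each endpoint by the second-order Taylor polynomial at that endpoint. Since $\Phi_i''(t)=2s_i/t^3$ and $K\ge1000$, the function $\psi_i''$ varies on $\mathbb R$ by a factor of at most $1+62/K$. Take a rational $\omega_i$ such that $\omega_i^2$ is between $1$ and $1+30/K$ times $\max\psi_i''/2$. Then $(1-\zeta)\omega_i^2\le\psi_i''/2\le\omega_i^2$. This gives (2) and (a).

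Let $z\in\Lambda$ have height $q\ge1/8$. Then $T=T_0/q$ lies on the grid of Lemma 1, and each $u_i$ is an integer multiple of $T$. For a free item, the convex function $\psi_i$ is minimised over $T\mathbb Z$ at a point adjacent to $x_i^*$. Since $T\le8x_i^*/K$, the adjacent points lie in $[t_i^-,t_i^+]$, so this minimum equals $g_i(T)$. Hence $f(z)\ge F(T)\ge F(T^*)$, which proves (b).

For (c), choose $l_0$ with $T^*\in[T_0/2,T_0]$ and take the fixed frequencies $k_i(T^*)$. The point with $q^*=T_0/T^*$ and $y_i^*=k_i(T^*)T_0$ lies in $\Lambda$ and has value $F(T^*)$. Every free item has $k_i(T^*)\ge\lfloor x_i^*/T^*\rfloor\ge K$. □

## 4. Solving problem $(P)$

In Sections 4.1–4.3 we fix a valid subproblem and an integer $N\ge\max\{d,2\}$. All constants hidden in $O(\cdot)$ are absolute.

### 4.1. Bounds on the location of an optimal point

Define $G(z)=q(f(z)-f^*)$. By validity, $G\ge0$ at all lattice points of height at least $1/8$.

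Let $z,z'$ have positive heights, and write $z'-z=v=(v_0,v_1)\in\mathbb R\times\mathbb R^{d-1}$. Then $q'(u'-u)=v_1-v_0u$, and a direct calculation gives

$$G(z')=q'(f(z)-f^*)+q\nabla f(z)\cdot v+R(z',z),\tag{3}$$

where $R(z',z)=av_0^2+q'[\Psi(u')-\Psi(u)-\nabla\Psi(u)\cdot(u'-u)]$. By (2),

$$R(z',z)=av_0^2+\frac{\chi}{q'}\|v_1-v_0u\|^2\quad\text{for some }\chi\in[1-\zeta,1].\tag{4}$$

If $Z$ is a random point with finitely many values, positive height and mean $z$, then (3) yields

$$\mathbb E\,G(Z)=G(z)+\mathbb E\,R(Z,z).\tag{5}$$

Since scaling does not change the slope, we also have

$$f(\lambda z)\le f(z)+a(\lambda-1)q\qquad\text{for }\lambda\ge1.\tag{6}$$

Fix a rational $\varepsilon>0$. A point $z\in\Lambda$ is called *$\varepsilon$-good*, or simply good, if $1/2\le q\le4$ and $f(z)\le f^*+\varepsilon^2$. Clearly $z^*$ is good.

Choose a rational $\beta>0$ with $a+\varepsilon^2\le\beta^2\le4(a+\varepsilon^2)$. For each slope $u$ define the norm

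$$|v|_u^2=\beta^2v_0^2+\|v_1-v_0u\|^2.$$

By the triangle inequality,

$$|v|_u\le(1+\|u-u'\|/\beta)\,|v|_{u'}.\tag{7}$$

We fix one good point $z^\circ$ and abbreviate $|v|_{u^\circ}$ to $|v|$.

Consider two good points $z,z'$ with midpoint $\bar z$. By (5) we have $R(z,\bar z)\le8\varepsilon^2-2G(\bar z)$. Combining this with (4) and $\varepsilon^2(q-q')^2\le16\varepsilon^2$, we obtain

$$|z-z'|_{\bar u}^2=O\big(\varepsilon^2+\max\{0,-G(\bar z)\}\big).\tag{8}$$

Thus a lower bound on $G(\bar z)$ bounds the distance between $z$ and $z'$. A first such bound follows because the sum of two lattice points is a lattice point.

**Lemma 3.** *If $z,z'$ are good, then $|z-z'|=O(\beta)$, and the slopes $u,u',\bar u$ are within distance $O(\beta)$ of $u^\circ$.*

**Proof.** Since $2\bar z\in\Lambda$, it follows from (6) that $f(\bar z)\ge f^*-4a$, and so $G(\bar z)\ge-16a$. By (8), $|z-z'|_{\bar u}=O(\beta)$. With $v=z-z'$ we get

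$$\|u-\bar u\|=\|v_1-v_0\bar u\|/(2q)=O(\beta),$$

and likewise for $u'$. Hence the slopes of any two good points are within $O(\beta)$ of each other, and this applies in particular to $u^\circ$. The bound on $|z-z'|$ now follows from (7). □

For $\tau>0$ let $V(\tau)$ be the linear span of $\{v\in\Lambda:|v|\le\tau\}$. Put $\Lambda(\tau)=\Lambda\cap V(\tau)$ and $j(\tau)=\dim V(\tau)$. The next lemma shows that little is gained by relaxing integrality in the directions of $V(\tau)$.

**Lemma 4.** *If $z\in\Lambda+V(\tau)$ satisfies $1/4\le q\le5$ and $\|u-u^\circ\|=O(\beta)$, then $G(z)\ge-O(N^2\tau^2)$.*

**Proof.** We scale $z$ before rounding it, so that the height stays large enough. Let $\lambda=1+\lfloor8N\tau/\beta\rfloor$. The point $\lambda z$ is a lattice point plus a real combination of at most $N$ lattice vectors of norm at most $\tau$. Round each coefficient up or down at random, preserving its mean. This gives a random $Z\in\Lambda$ with mean $\lambda z$ and $|Z-\lambda z|\le N\tau$.

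The height of $Z$ is at least $\lambda q-N\tau/\beta\ge\lambda/8\ge1/8$, so $G(Z)\ge0$. By (4) and (7), $R(Z,\lambda z)=O(N^2\tau^2)$. Hence (5) gives $G(\lambda z)\ge-O(N^2\tau^2)$. By (6),

$$G(z)\ge G(\lambda z)/\lambda-a(\lambda-1)q^2.$$

Since $\lambda$ is an integer, $a(\lambda-1)\le\beta^2(\lambda-1)^2\le64N^2\tau^2$, and the result follows. □

**Lemma 5.** *There is an absolute integer constant $C_0\ge2$ with the following property. If $\tau\ge\varepsilon$ and $z,z'$ are good points with $z-z'\in2\Lambda+\Lambda(\tau)$, then*

$$|z-z'|\le C_0\min\{N\tau,\beta\}.$$

**Proof.** The midpoint $\bar z$ lies in $\Lambda+V(\tau)$. By Lemmas 3 and 4, $G(\bar z)\ge-O(N^2\tau^2)$. Hence (8) and (7) give $|z-z'|=O(N\tau)$. The bound $O(\beta)$ is part of Lemma 3. □

### 4.2. A quadratic model

We now show that, near a good point, $f$ can be replaced by one of a small number of quadratic functions. Fix the parameters

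$$m=\lceil N^{1/3}\rceil,\quad w=C_0N,\quad\kappa=20N4^m,\quad\zeta=\frac1{C_1N^6w^{2m}\kappa^2},\quad\sigma=\frac{\varepsilon}{6\kappa},\tag{9}$$

where $C_1$ is a sufficiently large absolute integer constant. The constants in Section 4.1 and in the next proof do not depend on $C_1$. Observe that $1/\zeta=N^{O(m)}=2^{o(N)}$.

Let $c$ be a good point with height $q_c$ and slope $u_c$, and let $\rho>0$ be rational. As guesses for $q^*$ we use the numbers

$$p=q_c+i\zeta^2\rho/\beta\quad\text{with }i\in\mathbb Z,\ |i|\le\zeta^{-2}\text{ and }1/2\le p\le4.\tag{10}$$

For each guess define

$$Q_{c,p}(v)=\ell(v)+av_0^2+\frac1p\|v_1-v_0u_c\|^2+\Pi(v),$$

where

$$\ell(v)=q_c\nabla f(c)\cdot v,\qquad\Pi(v)=\frac{\beta^2}{\zeta^2}(q_c+v_0-p)^2.$$

This function is quadratic, rational and strictly convex, and it does not involve the unknown value $f^*$.

**Lemma 6.** *Let $\varepsilon\le\rho\le\min\{w^m\varepsilon,C_0\beta\}$, and let $c$ be a good point such that $v^*=z^*-c$ satisfies $|v^*|\le\rho$. Then there is a $p$ in (10) for which $Q=Q_{c,p}$ and its minimum $Q_{\min}$ on $\Lambda(\rho)$ satisfy:*

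*(a) $Q_{\min}-\min_{V(\rho)}Q\le\sigma^2/\zeta$;*

*(b) $v^*\in\Lambda(\rho)$ and $Q(v^*)\le Q_{\min}+\sigma^2$;*

*(c) if $v\in\Lambda(\rho)$ and $Q(v)\le Q_{\min}+\kappa\sigma^2$, then $c+v$ has height in $[1/2,4]$ and $f(c+v)\le f^*+\varepsilon^2/8$.*

**Proof.** Put $e=f(c)-f^*\in[0,\rho^2]$. By Lemma 3 and (7), the norms $|\cdot|$ and $|\cdot|_{u_c}$ agree up to an absolute factor. Since $|v^*|\le\rho$, we have $v^*\in\Lambda(\rho)$.

We first bound $\ell$. Let $v\in V(\rho)$ have $|v|=\rho/(4C_0)\le\beta/4$. Then $c-v$ has height in $[1/4,5]$ and slope within $O(\beta)$ of $u^\circ$. Lemma 4, (3) and (4) give

$$-O(N^2\rho^2)\le G(c-v)\le5e-\ell(v)+O(\rho^2).$$

By linearity, it follows that

$$|\ell(v)|=O(N^2\rho)\,|v|\qquad\text{for all }v\in V(\rho).\tag{11}$$

Since $|q^*-q_c|\le\rho/\beta$, there is a $p$ in (10), between $q_c$ and $q^*$, with $|p-q^*|\le\zeta^2\rho/\beta$. Fix this $p$. Then $\Pi(v^*)\le\zeta^2\rho^2\le\sigma^2/3$ and $Q(v^*)=O(N^2\rho^2)$.

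From $|p-q_c|\le\rho/\beta$ we get $\beta^2v_0^2\le2\Pi(v)+2\rho^2$. Together with (11), this shows that on $V(\rho)$

$$Q(v)\ge\ell(v)+\tfrac14|v|_{u_c}^2+\tfrac12\Pi(v)-\rho^2\ge\tfrac18|v|_{u_c}^2+\tfrac12\Pi(v)-O(N^4\rho^2).\tag{12}$$

Thus $Q(v^*)-\min_{V(\rho)}Q=O(N^4\rho^2)$. By (9) and $\rho\le w^m\varepsilon$, this proves (a).

Next consider any $v\in V(\rho)$ with $Q(v)\le Q(v^*)+\rho^2$, and let $q=q_c+v_0$. By (12) we have $|v|_{u_c}=O(N^2\rho)$ and $\Pi(v)=O(N^4\rho^2)$. Hence

$$|q-p|=O(\zeta N^2\rho/\beta)=O(\zeta N^2).$$

In particular $|q-q^*|\le1/2$, and so $q\in[1/2,4]$. By (3) and (4),

$$G(c+v)-pe-Q(v)+\Pi(v)=(q-p)e+\Big(\frac\chi q-\frac1p\Big)\|v_1-v_0u_c\|^2.$$

The right-hand side is $O(\zeta N^6\rho^2)$ in absolute value. For $C_1$ large enough, we conclude that

$$\big|G(c+v)-pe-Q(v)+\Pi(v)\big|\le\sigma^2/3.\tag{13}$$

At a minimiser of $Q$ on $\Lambda(\rho)$ we have $G(c+v)\ge0$, so (13) gives $Q_{\min}\ge-pe-\sigma^2/3$. At $v^*$ we have $G(z^*)=0$, so (13) gives $Q(v^*)\le-pe+2\sigma^2/3$. This proves (b).

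Finally, let $v$ be as in (c). Since $\kappa\sigma^2\le\rho^2$, the preceding estimates apply to $v$. The height of $c+v$ therefore lies in $[1/2,4]$, and

$$G(c+v)\le pe+Q(v^*)+\kappa\sigma^2+\sigma^2/3\le(\kappa+1)\sigma^2\le\varepsilon^2/16.$$

Dividing by the height proves (c). □

### 4.3. Lattice optimisation

It is not enough to minimise $Q$, because many lattice points may be almost tied and $f$ may rank them differently. What we need is a near-minimiser with the same parity as $v^*$. The following lemma provides one. It is an adaptation of [1,11] and is proved in the appendix.

**Lemma 7.** *Let $Q$ be a strictly convex rational quadratic function on $\mathbb R^j$, $j\le N$, with minimum $Q_{\min}$ on $\mathbb Z^j$. Let $\sigma>0$ be rational, and let $\kappa,\zeta$ be given by (9). Suppose that $Q_{\min}-\min_{\mathbb R^j}Q\le\sigma^2/\zeta$, and let $v^*\in\mathbb Z^j$ be an unknown point with $Q(v^*)\le Q_{\min}+\sigma^2$. Then one can compute a list of integer points containing some $v\in v^*+2\mathbb Z^j$ with $Q(v)\le Q_{\min}+\kappa\sigma^2$. Up to a factor polynomial in the input length, this takes time $2^{j+o(N)}$ with success probability at least $1/2$, or time $4^{j+o(N)}$ deterministically.*

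We always stop this routine at its time bound, so that it may also be called when the hypotheses fail.

We further need vectors attaining the successive minima of $\Lambda$ in the norm $|\cdot|$, since these determine all spaces $V(\tau)$. Micciancio [10] computes them deterministically from polynomially many exact CVP instances of no larger rank. By [1,11] this takes randomised time $2^{N+o(N)}$ or deterministic time $4^{N+o(N)}$, again up to polynomial factors.

Call a list of points *$\varepsilon$-complete* if all its members are $\varepsilon$-good and one of them lies in $z^*+2\Lambda$. One *round* transforms such a list as follows.

1. Take any member as $z^\circ$, choose $\beta$, and compute the successive minima. Choose $\tau\in\{\varepsilon,w\varepsilon,\dots,w^{m-1}\varepsilon\}$ with $j(w\tau)-j(\tau)\le N/m$. Put $\rho=C_0\min\{N\tau,\beta\}$.
2. Retain one member from each class modulo $2\Lambda+\Lambda(\tau)$ that occurs in the list.
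3. For each retained $c$ and each $p$ in (10), apply Lemma 7 to $Q_{c,p}$, written in a basis of $\Lambda(\rho)$. Collect the resulting points $c+v$ whose height lies in $[1/2,4]$.
4. Delete the points whose value exceeds the least collected value by more than $\varepsilon^2/8$. Of the rest, keep one from each class modulo $2\Lambda$.

A suitable $\tau$ exists in Step 1, because the $m$ differences $j(w\tau)-j(\tau)$ sum to at most $N$.

**Lemma 8.** *If the lattice routines succeed, a round turns an $\varepsilon$-complete list of at most $2^d$ points into an $(\varepsilon/2)$-complete list of at most $2^d$ points. Up to polynomial factors, it takes time $2^{N+o(N)}$ with the randomised routines and $4^{N+o(N)}$ with the deterministic ones.*

**Proof.** Some retained point $c$ lies in $z^*+2\Lambda+\Lambda(\tau)$. By Lemma 5, $|z^*-c|\le\rho$. Moreover $\varepsilon\le\rho\le w\tau\le w^m\varepsilon$ and $\rho\le C_0\beta$. By Lemmas 6 and 7, Step 3 collects a point of $z^*+2\Lambda(\rho)\subseteq z^*+2\Lambda$ with value at most $f^*+\varepsilon^2/8$.

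All collected values are at least $f^*$. Hence the class of $z^*$ survives Step 4, and every surviving point has value at most $f^*+\varepsilon^2/4$.

Since $\Lambda(\tau)$ is the intersection of $\Lambda$ with a subspace, there are exactly $2^{d-j(\tau)}$ classes modulo $2\Lambda+\Lambda(\tau)$. For each class there are $2^{o(N)}$ guesses $p$. Each call of Lemma 7 has rank $j(\rho)\le j(\tau)+N/m$. With the randomised routine, Step 3 therefore takes time

$$2^{d-j(\tau)}\cdot2^{j(\tau)+N/m+o(N)}\le2^{N+o(N)}.$$

With the deterministic routine the second factor is squared, and the product is at most $4^{N+o(N)}$. The other steps stay within these bounds. □

### 4.4. A solution procedure for $(P)$

Collecting the results above, we arrive at the following procedure.

1. Put $N=n+1$, define $\zeta$ by (9), and construct the subproblems of Lemma 2 with $K=100/\zeta$.
2. For each subproblem, start with the list $\{1,1+1/l_0\}\times\{0,T_0\}^{d-1}$. Let $\varepsilon$ be the least of the numbers $1,2,4,\dots$ for which $f\le\varepsilon^2$ on this list.
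3. Perform rounds, halving $\varepsilon$ after each, until $\varepsilon^2\le\delta$. For one point $z$ of the final list, record the vector $k(T_0/q)$.
4. Return the recorded vector with the least value of $C(k)^2$.

A subproblem is abandoned if its list becomes empty, or if it exceeds the time bound derived below for a successful run on a valid subproblem.

**Theorem 1.** *For $n$ items and positive rational data of length $L$, an exact optimal solution of $(P)$ can be found*

*(a) in time $2^{n+o(n)}L^{O(1)}$, with probability at least $1-2^{-L}$;*

*(b) deterministically in time $4^{n+o(n)}L^{O(1)}$.*

**Proof.** There are $KL^{O(1)}=2^{o(n)}L^{O(1)}$ subproblems, each of length $L^{O(1)}$. Consider the one of Lemma 2(c). Its initial list meets every class modulo $2\Lambda$, and it is $\varepsilon$-complete because $f^*\ge0$. By Lemma 8 the list stays complete. At the end, Lemmas 1 and 2 give

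$$F(T_0/q)\le f(z)\le f^*+\delta\le v(P)+2\delta.$$

The recorded vector is optimal by Lemma 1, and the comparison in Step 4 is exact by (1).

The initial and final values of $\varepsilon$ have $L^{O(1)}$ bits, so there are $L^{O(1)}$ rounds. Let $x^*$ be the vector of the $x_i^*$ of the free items. By (2), every good point satisfies $(1-\zeta)\|u-x^*\|^2\le f(z)\le f^*+\varepsilon^2$. Being a lattice point of height at most 4, it therefore has $L^{O(1)}$ bits, uniformly over all rounds. The same then holds for the norms, the successive minima, bases of the lattices $\Lambda(\tau)$ and $\Lambda(\rho)$, and the functions $Q_{c,p}$. The time bounds now follow from Lemma 8.

In the randomised version, correctness depends on only polynomially many calls. In each round of the chosen subproblem these are the CVP calls and one call of Lemma 7. Repeating every call $O(L)$ times, and taking the best answer or the union of the lists, reduces the total failure probability to $2^{-L}$. □

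Only the items with large frequencies contribute to the exponent. The procedure can therefore be combined with any desired amount of enumeration.

**Corollary 1.** *Suppose that integers $K\ge1$ and $r\ge0$ are given such that every optimal solution has at most $r$ frequencies $k_i\ge K$. Then the bounds of Theorem 1 can be replaced by $K2^{r+o(r)}L^{O(1)}$ and $K4^{r+o(r)}L^{O(1)}$.*

**Proof.** We may assume that $r\le n$ and $K\le\Omega^2+1$. Take $N=r+2$, apply Lemma 2 with $\max\{K,100/\zeta\}$, and skip the subproblems of dimension above $N$. The vector $k(T^*)$ is optimal by Lemma 1, so the subproblem of Lemma 2(c) is not skipped. □

## 5. A lower bound on the running time

Problem $(P)$ has a single coupling variable, and one might expect it to be easier than a general lattice problem. In this section we show that it is not.

An instance of CVP of rank $r$ can be given by a positive definite integer $r\times r$ matrix $B$ and a target $t\in\mathbb Q^r$. It asks for a $v\in\mathbb Z^r$ minimising $(v-t)^\top B(v-t)$. In this section and in the appendix, $|\cdot|$ is the standard Euclidean norm.

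We first pass to a problem of simultaneous Diophantine approximation, whose complexity was studied by Lagarias [8]. The next lemma is a version of the approximation of lattices by cyclic ones, due to Paz and Schnorr [12]; see also Martin [9].

**Lemma 9.** *From a CVP instance of rank $r$ one can compute in polynomial time rational vectors $x,t'\in[0,1)^r$, an integer $\Delta\ge1$ with $\Delta x\in\mathbb Z^r$, and a rational $\gamma_0>0$, with the following property. Let*

$$\mu=\min\{|k'-lx-t'|^2:\ k'\in\mathbb Z^r,\ l\in\mathbb Z\}.$$

*From any pair $(k',l)$ of value at most $\mu+\gamma_0$, a closest vector can be recovered in polynomial time.*

**Proof.** Write $B=A^\top A$ with $A$ real and lower triangular. For a large integer $J$, let $E$ be an integer matrix whose entries on and below the diagonal are within 1 of those of $JA^{-1}$. Let $E_{i,i+1}=1$, and let its other entries be zero. Then $E=JA^{-1}+X$ with $\|X\|_2\le r$, and $JE^{-1}=(I+AX/J)^{-1}A$. Hence

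$$J^2|E^{-1}(v-t)|^2=\big(1+O(r\|A\|_2/J)\big)(v-t)^\top B(v-t).$$

Let $\nu$ be a common denominator of $t$. The CVP objective takes values in $\nu^{-2}\mathbb Z$, and its minimum is at most $\sum_{i,j}|B_{ij}|$. So there is a $J$ with polynomially many bits such that every $v$ minimising $|E^{-1}(v-t)|^2$ to within $\gamma_0=1/(2\nu^2J^2)$ is a closest vector.

For $i\ge2$, column $i$ of $E$ is the unit vector $e_{i-1}$ plus an integer combination of $e_i,\dots,e_r$. By downward induction, $\mathbb Z^r=E\mathbb Z^r+\mathbb Ze_r$. Thus $E^{-1}\mathbb Z^r=\mathbb Z^r+\mathbb ZE^{-1}e_r$. It remains to take $\Delta=|\det E|$ and to let $x$ and $t'$ be the fractional parts of $E^{-1}e_r$ and $E^{-1}t$. □

We encode the $r$ coordinates by $r$ items. One further item keeps $1/T$ close to an integer, and another keeps it close to a prescribed large number.

**Theorem 2.** *From a CVP instance of rank $r$ one can construct in polynomial time an instance of $(P)$ with $r+2$ items, such that any optimal solution yields a closest vector in polynomial time.*

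**Proof.** Take the data of Lemma 9, and note that $\mu\le r/4$. For a small rational $\gamma>0$ put $W=r/\gamma^2$ and $Y=\lceil W\Delta\rceil$. Number the items $0,\dots,r+1$, and set

$$x_0^*=1,\quad H_0=WY^2,\qquad x_i^*=1+x_i+t_i'/Y,\quad H_i=x_i^*Y^2\quad(1\le i\le r).$$

Let $s_i=H_i(x_i^*)^2$ for $0\le i\le r$. Let $S=s_{r+1}=W/(2Y)$ and $H_{r+1}=WY$.

Write $q=1/T$. The cost of a solution exceeds the constant $2W+\sum_{i=0}^r2H_ix_i^*$ by

$$\mathcal E=\mathcal E_{r+1}+\frac{WY^2}{k_0q}(k_0-q)^2+\sum_{i=1}^r\frac{x_i^*Y^2}{k_iq}(k_i-x_i^*q)^2,\tag{14}$$

where $\mathcal E_{r+1}=Sq+\Phi_{r+1}(k_{r+1}/q)-2W$. If $k_{r+1}=1$, then $\mathcal E_{r+1}=W(q-Y)^2/(qY)$. Otherwise, minimising over $q$ shows that $\mathcal E_{r+1}\ge(\sqrt6-2)W$. In particular, all terms of (14) are nonnegative.

Let $(k',l)$ attain $\mu$. Since $\Delta x$ is integral, we may assume that $Y\le l<Y+\Delta$. Take $q=k_0=l$, $k_{r+1}=1$ and $k_i=k_i'+l$ for $1\le i\le r$. Then

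$$k_i-x_i^*q=k_i'-lx_i-t_i'+O(\gamma),$$

where $|k_i'-lx_i-t_i'|\le1/2$. The coefficients in the last sum of (14) are $1+O(\gamma)$, and $\mathcal E_{r+1}\le W\Delta^2/Y^2\le\gamma^2$. Hence $\mathcal E\le\mu+O(r\gamma)$, which is at most $r$ for small $\gamma$.

Now consider an optimal solution. From $\mathcal E\le r$ we get $k_{r+1}=1$ and $q=(1+O(\gamma))Y$. By optimality, $|k_i-x_i^*q|<1$ for $0\le i\le r$, and so $x_i^*Y^2/(k_iq)=1+O(\gamma)$. The second term of (14) then gives $|k_0-q|=O(\gamma)$. Consequently, for $1\le i\le r$,

$$k_i-x_i^*q=(k_i-k_0)-k_0x_i-t_i'+O(\gamma).$$

The pair given by $k_i'=k_i-k_0$ and $l=k_0$ therefore has value at most $\mathcal E+O(r\gamma)\le\mu+O(r\gamma)$. Taking $\gamma$ to be a sufficiently small constant multiple of $\gamma_0/r$ completes the proof. □

By Theorem 2, an algorithm for $(P)$ with running time $c^{n+o(n)}L^{O(1)}$ gives an algorithm for exact CVP with the same base $c$. It is deterministic if the algorithm for $(P)$ is. Under the Exponential Time Hypothesis, CVP of rank $r$ cannot be solved in time $2^{o(r)}$ times a polynomial (see [4]). Under that hypothesis, $(P)$ cannot be solved in time $2^{o(n)}L^{O(1)}$. For randomised algorithms one assumes the randomised form of the hypothesis.

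## 6. Conclusions

The basic-cycle joint replenishment problem with continuous $T$ and positive rational data can be solved exactly, in time polynomial in the length of the data and single exponential in the number of items. The bases, 2 with randomisation and 4 without, cannot be lowered without lowering them for the Euclidean closest vector problem. The result also separates the continuous basic cycle from the integer one: the former is tractable for every fixed number of items, while the latter is as hard as factoring for two [16].

These are worst-case bounds. The procedure uses exponential memory, its constants are large, and we have not tested it numerically. When a moderate fixed precision suffices, the approximation methods of [15,20] remain preferable. Our results do not cover the model with a correction factor for empty replenishments.

## Appendix A. Determination of near-closest points

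We prove Lemma 7. The case $j=0$ is trivial.

Up to an additive constant, $Q(v)=(v-t^\circ)^\top B(v-t^\circ)$ with $B$ and $t^\circ$ rational. By rounding the square roots in a Cholesky factorisation, we find a rational matrix $A$ such that $|Ax|^2$ equals $x^\top Bx$ up to a relative error of $\zeta/10$, for all $x$. Put $\Gamma=A\mathbb Z^j$, $t=At^\circ$, $y^*=Av^*$ and $D=\operatorname{dist}(t,\Gamma)$. The hypotheses of the lemma give

$$D<2\sigma/\sqrt\zeta,\qquad|y^*-t|^2\le D^2+4\sigma^2.$$

By the same error bound, it suffices to list a point

$$y\in y^*+2\Gamma\quad\text{with}\quad|y-t|^2\le D^2+\kappa\sigma^2/2.\tag{A.1}$$

Below, a *class* is a coset of $2\Gamma$ in $\Gamma$, and factors polynomial in the input length are omitted.

### A.1. The deterministic routine

We follow Micciancio and Voulgaris [11]. They show how to compute, deterministically in time $4^{j+o(j)}$, a closest lattice point to $t$ and the at most $2^{j+1}$ *relevant vectors*. These are the $v\in\Gamma$ whose inequalities $2x\cdot v\le|v|^2$ define the facets of the Voronoi cell $\mathcal V$.

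We compute a closest point to $t$ in every class, which implies (A.1). Call these points *leaders*. All points encountered lie in a ball whose radius has polynomially many bits. Add $(\xi,\xi^2,\dots,\xi^j)$ to $t$, for a sufficiently small $\xi>0$ of polynomial length. This removes all ties between distances in that ball and preserves strict inequalities.

A point $y\in\Gamma$ is a leader exactly when $y-t\in2\mathcal V$. Let $y$ be a leader other than the closest lattice point, and let $\lambda\in(1,2]$ be minimal with $y-t\in\lambda\mathcal V$. Some relevant $v$ satisfies $2(y-t)\cdot v=\lambda|v|^2$. Then $y-t$ is equally far from $0$ and $\lambda v$, so $y-t-\lambda v\in\lambda\mathcal V$. By convexity, $y-t-v\in\lambda\mathcal V$. Thus $y-v$ is a leader, and

$$|y-v-t|^2=|y-t|^2-(\lambda-1)|v|^2<|y-t|^2.$$

Start a priority queue with the closest lattice point. Repeatedly remove the point nearest to $t$. If its class is new, record it and insert its translates by the relevant vectors. By the descent property just proved, as long as a leader is unrecorded, the queue contains an unrecorded leader at least as close to $t$. Hence exactly the leaders are recorded, and the time is $4^{j+o(j)}$.

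### A.2. The randomised routine

If $j<N^{2/3}$, or if $N$ is below a suitable absolute constant, we use the deterministic routine. Assume from now on that neither is the case.

For a width $s>0$ write $\mathcal G_s(X)=\sum_{x\in X}e^{-\pi|x|^2/s^2}$. Put $\Theta(s)=\mathcal G_s(2\Gamma)$, and let $M(s)$ be the maximum of $\mathcal G_s(\mathcal C-t)$ over all classes $\mathcal C$. We use the following result of Aggarwal, Dadush and Stephens-Davidowitz.

**Sampling theorem [1].** *Let $\varphi(j)\ge j^{\omega(1)}$ be efficiently computable. Given $\Gamma$, $t$ and $s>D/\varphi(j)$, one can generate at least $\mathcal G_s(\Gamma-t)/M(s)$ points of $\Gamma$ in time $2^{j+O(\log j\log\varphi(j))}$. Their joint distribution is within statistical distance $2^{-\Omega(j^2)}$ of independent samples in which $y$ has probability proportional to $e^{-\pi|y-t|^2/s^2}$.*

We take $\varphi(j)=2^{\lceil j^{3/5}\rceil}$. Then $\varphi(j)\ge2^{N^{2/5}}\ge\zeta^{-1/2}$, so the theorem applies to every $s\ge2\sigma$, and its running time is $2^{j+o(N)}$. The rest of the argument adapts the analysis in [1] from a closest point to a near-closest point.

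We need two standard inequalities:

$$\Theta(\lambda s)\le\lambda^j\Theta(s)\quad(\lambda\ge1),\qquad\mathcal G_s(x+2\Gamma)\ge e^{-\pi|x|^2/s^2}\Theta(s).\tag{A.2}$$

The first follows from Poisson summation [3], and the second from pairing opposite lattice vectors.

If $y$ is a leader and $v\in\Gamma$, then

$$|y+2v-t|^2\ge\tfrac12\big(|y+2v-t|^2+|y-t|^2\big)=|y+v-t|^2+|v|^2\ge D^2+|v|^2.$$

Summing over $v$ gives

$$M(s)\le e^{-\pi D^2/s^2}\Theta(2s).\tag{A.3}$$

Describing an ordered pair of points of a class $\mathcal C$ by its midpoint and half its difference, we also find

$$\mathcal G_s(\mathcal C-t)^2=\sum_{v\in\Gamma}e^{-2\pi|v|^2/s^2}\,\mathcal G_{s/\sqrt2}(\mathcal C+v-t)\le\Theta(\sqrt2s)\,M(s/\sqrt2).\tag{A.4}$$

Consider the widths $s^{(i)}=2^{i/2}\cdot2\sigma$, and define

$$\alpha_i=\log_2\frac{M(s^{(i)})\,e^{\pi D^2/(s^{(i)})^2}}{\Theta(s^{(i)})},\qquad\eta_i=\log_2\frac{\Theta(s^{(i+1)})}{\Theta(s^{(i)})}.$$

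By (A.2) and (A.3) we have $0\le\alpha_i\le j$ and $0\le\eta_i\le j/2$. By (A.4),

$$2\alpha_i\le\alpha_{i-1}+\eta_i-\eta_{i-1}.$$

Summation over $i=1,\dots,2m$ yields $\sum_{i=1}^{2m}\alpha_i\le3j/2$. Hence some even $i\in\{2,\dots,2m\}$ has $\alpha_i\le3j/(2m)$. Let $s=s^{(i)}$, which is rational, and put $U=e^{-\pi D^2/s^2}\Theta(s)$. Then $U\ge2^{-3j/(2m)}M(s)$.

By (A.2), the class of $y^*$ has mass $\mathcal G_s(y^*+2\Gamma-t)\ge e^{-\pi}U$. By (A.3) and (A.2), its points with $|y-t|^2>D^2+(j+3)s^2$ contribute at most

$$e^{-\pi(D^2+(j+3)s^2)/(2s^2)}M(\sqrt2s)\le e^{-\pi(j+3)/2}\,2^{3j/2}\,U\le\tfrac12e^{-\pi}U.$$

The remaining points of the class have mass at least $U/50$. They satisfy (A.1), because $(j+3)s^2\le10N4^m\sigma^2=\kappa\sigma^2/2$.

One sample thus satisfies (A.1) with probability at least $U/(50\,\mathcal G_s(\Gamma-t))$. One run of the sampler therefore finds such a point with probability at least

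$$1-\exp\big(-2^{-3j/(2m)}/50\big)-2^{-\Omega(j^2)}\ge2^{-3j/(2m)}/200.$$

We run the sampler $\lceil200\cdot2^{3N/(2m)}\rceil=2^{o(N)}$ times for each of the $m$ even indices and list all samples. The list contains a point satisfying (A.1) with probability at least $1/2$, and the total time is $2^{j+o(N)}$. This proves Lemma 7. □
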